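# How many labels can unlabeled data replace? A nearly tight one-hidden-layer analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning aims to replace labels with unlabeled samples. For one-hidden-layer ReLU networks with $K$ neurons, $d$ inputs and a positive top layer, the existing analysis of self-training saves a constant fraction of the labels. We prove that the saving can be nearly a factor of $K$, without assuming that the target respects the clusters of the data. We give an explicit family of smooth, nearly isotropic input distributions on which a polynomial-time pseudo-labeling algorithm learns every such network, to any fixed accuracy, from $O(d)$ labels. On the same family every supervised learner needs $\Omega(Kd/\log^2K)$ labels, whatever its running time. The results cover regression and classification. For classification the ratio is optimal up to logarithms, since no family of input densities allows a saving above $O(K\log K)$.

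## 1 Introduction

Semi-supervised learning (SemiSL) supplements $N$ labeled samples with $M$ unlabeled ones. Most proofs that it helps assume a link between the labels and the input distribution, such as homogeneous clusters. Checking that link may itself require labels.

Zhang et al. (2022) asked how unlabeled data help a nonlinear network when no such link is assumed. They studied iterative self-training of a one-hidden-layer ReLU network on Gaussian inputs. Starting from a supervised sample bound $N^*$ of order $K^3d$, they obtained guarantees for $N^*/4<N\le N^*$. This improves one sufficient sample size by a constant factor. It does not separate SemiSL from the best supervised learner, which can draw Gaussian samples for itself. The underlying question is how many labels unlabeled data can save for these networks, compared with *every* supervised learner.

**Contributions.** For $K\le d/4$ and fixed accuracy, we show that the saving can be a factor of $K$, up to powers of $\log K$.

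**1. A label complexity that does not depend on the width.** On randomly rescaled Gaussian mixtures, $O(d)$ labels and polynomially many unlabeled samples suffice to learn every target in polynomial time. The target may cut through the mixture components. No margin, condition number or warm start is assumed.

**2. An unconditional lower bound for supervised learning.** On the same distributions, every learner needs $N+M=\Omega(Kd/\log^2K)$. If running time is ignored, $N=O(d)$ and $M=O(Kd\log K)$ suffice.

**3. Optimality of the saving.** For classification and other bounded outputs, a single neuron needs $\Omega(d)$ labels under every input density, while $O(Kd\log K)$ labels always suffice for $K$ neurons.

### 1.1 Related works

**Semi-supervised learning under compatibility.** Balcan and Blum (2010) formalize the link between target and marginal. Wei et al. (2021) analyze self-training under expansion and separation conditions. In Frei et al. (2022) and Azar and Nadler (2024), the label is the identity of a mixture component. Our guarantee holds for all targets at once.

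**The worst-case value of unlabeled data.** Benedek and Itai (1991) relate learning under a known marginal to covering numbers. Ben-David et al. (2008) conjectured that knowing the marginal saves only a class-dependent constant factor. Darnstädt et al. (2013) showed that this factor cannot be universal. Golovnev et al. (2019), the closest earlier work, showed that it is $\Theta(\log n)$ for the $n$ coordinate projections of the Boolean cube. Dughmi and Pour (2026) construct classes where realizing the benefit takes superpolynomially many calls to an empirical risk minimizer. We know of no earlier polynomial separation of this worst-case kind for a neural network architecture.

**Learning networks and convex sets with supervision.** Zhong et al. (2017) give recovery guarantees under Gaussian inputs, and Diakonikolas et al. (2026) learn positive ReLU networks there in polynomial time. We borrow several ideas from work on convex sets and multi-index models:

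- Vempala (2010) finds relevant directions through the reduced variance of positive examples.
- Diakonikolas et al. (2025) grow a subspace using moments conditioned on grid cells.
- De et al. (2022) prove sharp thresholds for symmetric convex sets under Gaussian dilation.
- De et al. (2024) show that polytopes whose facets are close to the origin are approximately low-dimensional.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Formalizing the Comparison: Notation, Formulation, and Algorithm

**Problem formulation.** A learner receives $N$ pairs $(x,f(x))$ and $M$ unlabeled inputs, with all inputs drawn independently from an unknown distribution $P$. It is *supervised* if $M=0$. Its *risk* is $\mathbb E(\hat f(x)-f(x))^2$, averaged over the samples, its own randomness and a fresh $x\sim P$. The letters $c,C,K_0$ denote positive absolute constants, and logarithms are natural. Running time counts real arithmetic operations, including eigendecompositions.

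**Model and assumptions.** We use the network of Zhang et al. (2022),
$$g(W;x)=\frac1K\sum_{j=1}^K\phi(w_j\cdot x),\qquad \phi(t)=\max\{t,0\},$$
with two target classes.

- *Regression.* $\mathcal F_{\rm reg}$ consists of all $g(W;\cdot)$ normalized so that $\mathbb E_P\,g(W;x)^4\le1$.
- *Bounded outputs.* $\mathcal F_\psi$ consists of all $\psi(g(W;\cdot))$, with no restriction on $W$. Here $\psi:[0,\infty)\to[0,1]$ is nondecreasing, $\psi(0)=0$ and $\psi(\infty)=1$. Classification is the case $\psi(t)=\mathbf 1\{t>1\}$.

Every such target is nonnegative, has convex sublevel sets, and satisfies $\mathbb E_Pf^4\le1$.

An input is a noisy prototype observed at a random scale:
$$x=x_0+\frac zs,\qquad z=\mu_J+\xi, \tag{1}$$
where $s\sim\mathrm{Unif}[1,2]$, $J\sim\mathrm{Unif}[K]$ and $\xi\sim\mathcal N(0,I_d)$ are independent.

Let $K_0\le K\le d/4$ and $a=60\sqrt{\log K}$. The family $\mathcal P$ consists of the laws (1) with $x_0=ae_1$ for which the singular values of $[\mu_1,\dots,\mu_K]$ lie in $[a/4,2a]$. Learners know $\mathcal P$ but not the means. Taking $K_0$ large ensures $4a^2/K\le1/2$, and hence
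$$\frac1K\sum_j\mu_j\mu_j^\top\preceq I_d. \tag{2}$$

**Iterative learning from pseudo labels.** Table 1 learns a binary label $y=\mathbf 1\{x\in\mathcal C\}$, where $\mathcal C$ is convex. For a real-valued target, we run it on finitely many sublevel sets and combine the results as in Appendix D.

Given orthonormal vectors $v_1,\dots,v_r$ and a mesh $h$, the *cell* of $(s,J,\xi)$ is
$$A=\big(J,\ \lfloor s/h\rfloor,\ \lfloor v_1\cdot\xi/h\rfloor,\dots,\lfloor v_r\cdot\xi/h\rfloor\big).$$
Let $\Pi$ be the projection onto the span of these vectors, and let $Q=I-\Pi$.

> **Table 1: Iterative learning from pseudo labels** (parameters $R,h,n$)
>
> **(S1)** Estimate the means from the first and third moments of the unlabeled data. The model (1) with means $\hat\mu_j$ is the teacher.
>
> **(S2)** For each labeled or test input $x$, draw a pseudo label $(s,J)$ from the teacher's posterior, whose density is proportional to $s^d\exp(-\|s(x-x_0)-\hat\mu_J\|^2/2)$. Set $\xi=s(x-x_0)-\hat\mu_J$.
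>
> **(S3)** For $r=0,\dots,R-1$, take $n$ fresh labeled samples. Pair them within each cell in order of appearance, discarding at most one per cell. Form
> $$\hat D=\frac2n\sum_{\rm pairs}yy'\Big(Q-\tfrac12Q(\xi-\xi')(\xi-\xi')^\top Q\Big).$$
> Append a top unit eigenvector of $\hat D$ restricted to the range of $Q$. If $Q=0$, append nothing.
>
> **(S4)** Take $n$ more labeled samples. Predict the average label in the test point's cell, or $0$ if that cell is empty.

**The focus of this paper.** We determine the values of $N$ and $M$ at which a fixed small risk can be guaranteed for all $P\in\mathcal P$ and all targets.

## 3 Theoretical results

**Beyond compatibility: the challenge of arbitrary targets.** Recovering the prototypes would be enough if the target were constant on each component. An arbitrary network could instead try to split each of the $K$ components along its own direction, which would again cost $Kd$ labels. We show that convexity and the random scale prevent this, up to a small error.

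Table 1 differs from the self-training scheme of Zhang et al. (2022). If the initial teacher in that scheme fits the labeled data exactly, all residuals vanish and the weights never move. In that case it is a supervised learner, and Theorem 2 below applies to it with $M=0$.

### 3.1 Informal key theoretical findings

**1. $K$ neurons cost as many labels as one.** Given the pseudo label $(s,J)$, every target depends approximately on a bounded number of directions. These directions are shared by all components.

**2. Almost all labels can be replaced.** Learning takes about $Kd$ samples, but only $O(d)$ of them need labels.

**3. A larger saving is impossible.** For bounded outputs and any fixed risk $\varepsilon<1/20$, the largest possible ratio of supervised to semi-supervised label complexity, over families of densities, is $\widetilde\Theta(K)$.

### 3.2 Formal theory with unlabeled data

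*Takeaways of Theorem 1:* The number of labels is linear in $d$ and independent of the width.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following hold for all $K_0\le K\le d/4$ and all $P\in\mathcal P$.*

*(a) With $N\le C_\varepsilon d$ and $M\le C_\varepsilon d^{C}$, the algorithm of Section 2 runs in expected time $C_\varepsilon d^C$. It has risk at most $\varepsilon$ for every $f\ge0$ with convex sublevel sets and $\mathbb E_Pf^4\le1$. This includes $\mathcal F_{\rm reg}$ and $\mathcal F_\psi$.*

*(b) A learner with unrestricted running time has risk at most $\varepsilon$ on $\mathcal F_{\rm reg}$ and $\mathcal F_\psi$ with $N\le C_\varepsilon d$ and $M\le C_\varepsilon Kd\log K$.*

Part (a) also covers biases, arbitrary width and input-convex networks of any depth. Our bound on $C_\varepsilon$ is doubly exponential in a power of $1/\varepsilon$, so the theorem concerns the dependence on $K$ and $d$ at fixed accuracy.

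The proof also shows that all convex sets can be learned to fixed accuracy, in polynomial time and from $O(d)$ samples, when $x=\xi/s$ (Theorem 3 in Appendix D). Under the unscaled Gaussian, small constant error requires $2^{\Omega(\sqrt d)}$ samples (Klivans et al., 2008).

### 3.3 Formal theory of the limits on learning

*Takeaways of Theorem 2:* Without unlabeled data, nearly one label per parameter is necessary.

**Theorem 2.** *Let $K_0\le K\le d/4$ and $N+M\le cKd/\log^2K$. For every learner, and for each of the classes $\mathcal F_{\rm reg}$ and $\mathcal F_\psi$, there are $P\in\mathcal P$ and a target in the class on which the risk is at least $1/20$.*

The following bounds, which use standard arguments, show that this separation is the largest possible up to a factor $O(\log^3K)$.

**Proposition 1.** *Let $P$ be any distribution with a density, and let $K\ge2$. If $N\le d/4$, every learner has worst-case risk at least $1/12$ on $\mathcal F_\psi$, even if it knows $P$. A supervised learner that does not know $P$ has risk at most $\varepsilon$ on $\mathcal F_\psi$ with $C_\varepsilon Kd\log K$ labels.*

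### 3.4 The main proof idea

Conditioning a Gaussian on a convex set can only reduce its variance. Each cell therefore has a positive semidefinite *variance deficit*, and deficits from different cells cannot cancel. Step (S3) estimates their average from $O(d+K)$ labels, although a single component may receive far fewer than $d$ labels.

A large deficit gives a direction that improves prediction, and this can happen only a bounded number of times. The main step is the converse: if the average deficit is small, the cell nearly determines the label.

For the lower bound, we align neurons with half of the prototypes. With too few samples, no learner can tell which half a new input came from.

## 4 Conclusion

For one-hidden-layer ReLU networks with a positive top layer, unlabeled data can reduce the label complexity from nearly $Kd$ to $O(d)$. The reduction holds for every target and is achieved in polynomial time. It remains open whether a gradient-based method can achieve it, whether $\widetilde O(Kd)$ unlabeled samples suffice in polynomial time, and what the optimal dependence on $\varepsilon$ is.

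# Appendix

## A Overview of the proof techniques

**1. A stopping criterion.** Lemmas 1–3 show that a small variance deficit forces the cells to be nearly pure.

**2. Progress of the iteration.** Lemmas 4 and 5 show that (S3) reaches this state after a bounded number of rounds. Appendix D combines the lemmas with the estimation of the teacher.

**3. A transportation bound.** Real-valued labels can carry infinite mutual information. Appendix E therefore measures the posterior's distance from the prior in the Wasserstein metric.

## B Notations and cited facts

Fix a convex set $\mathcal C$, a model (1) satisfying (2), orthonormal vectors $v_1,\dots,v_r$, and a mesh $h\le1$. Let $(s,\xi,y)$ and $(s',\xi',y')$ be conditionally independent samples given their common cell $A$. The vectors $Q\xi$ and $Q\xi'$ are independent standard Gaussians on the range of $Q$. They are independent of $(J,s,s',\Pi\xi,\Pi\xi')$.

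| Symbol | Meaning |
|---|---|
| $\pi_A$ | probability of the cell $A$ |
| $p_A$ | $\mathbb E[y\mid A]$ |
| $D_A$ | $\mathbb E\big[yy'\big(Q-\frac12Q(\xi-\xi')(\xi-\xi')^\top Q\big)\mid A\big]$ |
| $D$ | $\sum_A\pi_AD_A$ |

We use the following known facts.

- **(F1) Gaussian Poincaré inequality.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
- **(F2) Sudakov minoration.** A set $T$ with $\mathbb E\sup_{u\in T}u\cdot\xi\le\omega$ has an $\eta$-net of size at most $\exp(C\omega^2/\eta^2)$.
- **(F3) Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **(F4) Talagrand (1996).** For a standard Gaussian measure $\gamma$, $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **(F5) Stability of Jennrich's algorithm** (Bhaskara et al., 2014). Let $[m_1,\dots,m_K]\in\mathbb R^{d\times K}$, with $K\le d$, have singular values in $[1/4,2]$. Given $\sum_jm_j^{\otimes3}$ up to entrywise error $(\eta/d)^C$, a polynomial-time algorithm returns the terms $m_j^{\otimes3}$, up to order and error $\eta$, with probability at least $1-\eta$.
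- **(F6) Radial isotropy** (Dümbgen and Tyler, 2005). If $P$ has a density, there is an invertible $B$ such that $e(x)=Bx/\|Bx\|$ satisfies $\mathbb E\,e(x)e(x)^\top=I/d$.
- **(F7) Bartlett et al. (2019).** For $K\ge2$, the class $\mathcal H$ of sets $\{x:g(W;x)\le t\}$ has VC dimension $O(Kd\log K)$.

## C Preliminary lemmas

Fix $\alpha\in(0,1/2]$ and put $\rho=\alpha^{-2}$.

**Lemma 1 (Variance deficit).** *Every cell satisfies $0\preceq D_A\preceq I$. There is $\beta=\exp(-O(\alpha^{-12}))$ with the following property. Let $u,v$ be unit vectors with $Qv=v$ and $u\cdot v\ge\alpha^4/2$. If $p_A\ge\alpha$, and if $y=1$ implies $u\cdot Q\xi\le5\rho$ on $A$, then $v^\top D_Av\ge\beta$.*

**Lemma 2 (Anti-concentration, after Nazarov, 2003).** *Let $F(\xi)=\max_i(u_i\cdot\xi-c_i)$ be a finite maximum, with $\|u_i\|=1$ and $c_i\le b$ for some $b\ge0$. Then $\mathbb P(-\tau\le F\le0)\le\tau(1+b)$.*

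**Lemma 3 (Small deficit implies pure cells).** *There is $\delta=\exp(-O(\alpha^{-12}))$ with the following property. If $\mathcal C$ is a polyhedron, $h\sqrt{r+1}\le\alpha^6$ and $\|D\|\le\delta$, then $\mathbb E\,p_A(1-p_A)\le17\alpha$.*

The constant $\delta$ does not depend on $d$, $K$, $r$ or the number of facets.

**Lemma 4 (Progress).** *Let $v$ be a unit vector with $Qv=v$, and let $A^+$ be the cell after $v$ is appended. Put $\Delta^2=\mathbb E(p_{A^+}-p_A)^2$. Then $v^\top Dv\le4h+3\Delta$.*

**Lemma 5 (Sampling error).** *Let $r\le R$, $n\ge d$ and $\Gamma=(C/\sqrt h)^{R+1}$. The matrix $\hat D$ in (S3) and the cell averages $\hat p_A$ in (S4) satisfy*
$$\mathbb E\|\hat D-D\|\le C\sqrt{d/n}+2\Gamma\sqrt{K/n},\qquad \mathbb E(\hat p_A-p_A)^2\le2\Gamma\sqrt{K/n}.$$

## D Proof of Theorem 1

We first prove a more general statement for an exact teacher.

**Theorem 3.** *Consider (1) with any $K$, $d$ and $x_0$, and with known means satisfying (2). For every $\varepsilon\in(0,1)$, steps (S2)–(S4) learn the indicator of every convex set with risk at most $\varepsilon$ from*
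$$N\le e^{O(\varepsilon^{-12})}\,d+e^{e^{O(\varepsilon^{-12})}}K$$
*labeled samples.*

*Proof.* The teacher is exact, so the triples $(s,J,\xi)$ drawn in (S2) have the product law in (1), and $x=x_0+(\mu_J+\xi)/s$.

We may assume that $\mathcal C$ is a polyhedron. Indeed, a convex set has a null boundary, and its closure is a decreasing limit of polyhedra. The risk for fixed $N$ passes to this limit.

Set
$$\alpha=\frac{\varepsilon}{20},\qquad R=\Big\lceil\frac{81}{(\alpha\delta)^2}\Big\rceil,\qquad h=\frac{\alpha^6}{\sqrt R},\qquad n=\Big\lceil \frac{C'(d+\Gamma^2K)}{(\alpha\delta)^2}\Big\rceil,$$
where $C'$ is large enough that both bounds of Lemma 5 are at most $\alpha\delta/6$. Then $N=(R+1)n$ has the stated size.

Let $D_r,\hat D_r,p_r,\Delta_r$ denote the quantities in round $r$. Since $D_r\succeq0$, the chosen eigenvector $v$ satisfies $v^\top D_rv\ge\|D_r\|-2\|\hat D_r-D_r\|$. Lemma 4 gives
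$$\|D_r\|\le2\|\hat D_r-D_r\|+4h+3\Delta_r.$$
This inequality is trivial when $Q=0$.

Given the chosen directions, $(p_r)$ evaluated at a fresh point is a martingale in $[0,1]$. Hence $\sum_r\Delta_r^2\le1$. Averaging over the rounds,
$$\mathbb E\min_{r<R}\|D_r\|\le\frac{\alpha\delta}3+4h+\frac3{\sqrt R}\le\alpha\delta .$$

With probability at least $1-\alpha$, some round therefore has $\|D_r\|\le\delta$. Lemma 3 applies to that round, and refining the cells cannot increase $\mathbb E\,p_A(1-p_A)$. The risk is
$$\mathbb E\,p_R(1-p_R)+\mathbb E(\hat p_R-p_R)^2\le(17\alpha+\alpha)+\alpha\le\varepsilon.\qquad\square$$

**From sets to real-valued targets.** Let $m=\lceil3/\sqrt\varepsilon\rceil$ and
$$f_m=\frac1m\sum_{k=1}^{m^2}\big(1-\mathbf 1\{f\le k/m\}\big).$$
Then $|f-f_m|\le1/m+f\,\mathbf 1\{f>m\}$. Since $\mathbb Ef^4\le1$, this gives $\|f-f_m\|_2\le2/m$. Learn each indicator with risk at most $m^{-4}$ and substitute the estimates into $f_m$. By Minkowski's inequality, the resulting risk is at most $(3/m)^2\le\varepsilon$. It therefore suffices to prove both parts of Theorem 1 for sublevel sets.

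**Proof of (a).** By independence of $s$ and $z$,
$$\mathbb E(x-x_0)=(\log2)\,\mathbb Ez,\qquad \mathbb E(x-x_0)^{\otimes3}=\tfrac38\,\mathbb Ez^{\otimes3}.$$
Write $\bar z=\mathbb Ez$. As in Hsu and Kakade (2013), expanding $z=\mu_J+\xi$ gives
$$\frac1K\sum_j\mu_j^{\otimes3}=\mathbb Ez^{\otimes3}-\sum_{i=1}^d(\bar z\otimes e_i\otimes e_i+e_i\otimes\bar z\otimes e_i+e_i\otimes e_i\otimes\bar z).$$
By Chebyshev's inequality and a union bound, $\mathrm{poly}(d/\eta)$ unlabeled samples estimate this tensor accurately enough for (F5), applied with $m_j=\mu_j/a$.

Contracting two indices of $m_j^{\otimes3}$ gives $\|m_j\|^2m_j$. This determines $m_j$ in a Lipschitz way, because $\|m_j\|\in[1/4,2]$. Thus, with probability at least $1-2\eta$ and after reordering,
$$\max_j\|\hat\mu_j-\mu_j\|\le Ca\eta.$$
Take $\eta=c\varepsilon/(aN)$, with $N$ from Theorem 3. On this event the estimated means satisfy (2). If the estimates violate (2), the algorithm replaces them by zero.

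Let $\hat P$ be the teacher's distribution. We use
$$\mathrm{TV}\big(\mathcal N(\mu,I),\mathcal N(\mu',I)\big)\le\|\mu-\mu'\|/2. \tag{3}$$
On the event above, it gives $\mathrm{TV}(P^{N+1},\hat P^{N+1})\le\varepsilon$. Under $\hat P$ the teacher is exact, so Theorem 3 applies. The loss is at most $1$, so the risk under $P$ is at most $3\varepsilon$. Rescaling $\varepsilon$ gives the claim.

For the running time, only (S2) needs comment. For each $J$, the log-density is concave in $s$, has an explicit maximizer, and has Lipschitz constant polynomial in $d$ and $\|x-x_0\|$. Rejection sampling from the uniform law on $[1,2]\times[K]$ therefore takes expected polynomial time. $\square$

**Proof of (b).** We follow the covering argument of Benedek and Itai (1991). For $t>0$ the set $\{g=t\}$ is null, by homogeneity. So each sublevel set to be learned agrees almost everywhere with a member of $\mathcal H$. Measure the distance between sets by the probability of their symmetric difference.

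Let $N_1=O_\varepsilon(d)$ be the sample size in Theorem 3. Average that learner's prediction over the test point's pseudo label, and round it to $\{0,1\}$. The expected misclassification error is at most $4\varepsilon$, so the error is at most $8\varepsilon$ with probability at least $1/2$.

For fixed inputs and internal randomness, this learner has at most $2^{N_1}$ possible outputs. In a subfamily of $\mathcal H$ with pairwise distances above $16\varepsilon$, each output is within $8\varepsilon$ of at most one member. Such a subfamily therefore has at most $2^{N_1+1}$ members.

By (F7) and uniform convergence, $O_\varepsilon(Kd\log K)$ unlabeled samples estimate all distances in $\mathcal H$ within $\varepsilon$, with probability at least $1-\varepsilon$. Choose a maximal subfamily whose empirical distances exceed $17\varepsilon$. On that event it has at most $2^{N_1+1}$ members and is an $18\varepsilon$-cover. By Hoeffding's inequality, its best member on $O_\varepsilon(N_1)$ labeled samples has expected error $O(\varepsilon)$. This procedure does not use $P$. $\square$

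## E Proof of Theorem 2

Put $n=N+M$ and give the learner labels for all $n$ samples. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in $d\ge4K$.

**Step 1: a random instance.** Let $U=(U_1,\dots,U_K)$ be standard Gaussian in $\mathbb R^{Kd}$. Set $\mu_j=\theta U_j$ with $\theta=a/\sqrt d\le1$. The standard bounds on the extreme singular values of a Gaussian matrix give $P\in\mathcal P$ with probability at least $1-2e^{-d/32}$.

Let $\mu_j^\circ$ be $\mu_j$ with its first coordinate set to zero. Define
$$w_j=\frac{\mu_j^\circ}{a^2}-\frac{e_1}{4a},\qquad f(x)=\sum_{j\le K/2}\phi(w_j\cdot x).$$
Then $f=g(W;\cdot)$, where $W$ has columns $Kw_j$ for $j\le K/2$ and zero columns otherwise. Moreover,
$$w_j\cdot x=\frac{\mu_j^\circ\cdot z}{a^2s}-\frac14-\frac{z_1}{4as}.$$

In this step, probabilities and norms include the randomness of $U$. Thus $z\sim\mathcal N(0,(1+\theta^2)I)$. For $j=J$,
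$$\frac{\mu_J^\circ\cdot z}{a^2}=\frac{\|U_J^\circ\|^2}d+\frac{U_J^\circ\cdot\xi}{a\sqrt d},\qquad\text{so}\qquad \Big\|w_J\cdot x-\Big(\frac1s-\frac14\Big)\Big\|_4=o(1).$$

Now condition on $J$ and take $j\ne J$. Suppose that $\|z\|^2\le4d$ and $z_1\ge-a/2$. Then $w_j\cdot x>0$ requires $\mu_j^\circ\cdot z/a^2>1/8$. Given $z$, this variable is a centered Gaussian with variance at most $4/a^2$. Hence
$$\mathbb P(w_j\cdot x>0)\le e^{-d/7}+e^{-a^2/16}+e^{-a^2/512}\le3K^{-7}. \tag{4}$$
Since $\|w_j\cdot x\|_{12}=O(1)$, Hölder's inequality gives $\|\phi(w_j\cdot x)\|_4=O(K^{-7/6})$. Summing over $j$,
$$\|f-f_0\|_4=o(1),\qquad f_0=\Big(\frac1s-\frac14\Big)\mathbf 1\{J\le K/2\}.$$
As $0\le f_0\le3/4$, we have $f\in\mathcal F_{\rm reg}$ with probability $1-o(1)$.

For $\mathcal F_\psi$, use the target $\psi(\Lambda f)$, where $\Lambda$ satisfies $\psi(\Lambda/5)\ge1-1/K$. Its labels are functions of the values of $f$. By the estimates above, it is within $o(1)$ in $L^2$ of $\mathbf 1\{J\le K/2\}$, which we take as $f_0$ in this case.

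**Step 2: the data barely move the prior.** Let $\mathcal D_0$ reveal, for each training sample, the triple $(s,J,z)$ and the set of neurons that fire.

Given $J$, the vector $z$ carries $\frac d2\log(1+\theta^2)\le a^2/2$ nats about $U$. By (4), the firing set has entropy at most $\log2+o(1)\le1$ given $J$. The samples are independent given $U$, so
$$I(U;\mathcal D_0)\le na^2 .$$

Given $\mathcal D_0$, each value $f(x)$ is a known affine function of $U$. Let $S$ be the orthogonal projection onto the span of the corresponding linear forms. It is determined by $\mathcal D_0$ and has rank at most $n$. The learner's data are a function of $\mathcal D=(\mathcal D_0,SU)$.

Let $I_1$ be the expected divergence of the law of $SU$ given $\mathcal D_0$ from the standard Gaussian on the range of $S$. Let $I_2$ be the expected divergence of the law of $U-SU$ given $\mathcal D$ from the standard Gaussian on the kernel of $S$. The chain rule gives $I_1+I_2=I(U;\mathcal D_0)$.

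By (F4), $\mathbb E\|SU\|^2\le2n+4I_1$. Conditionally on $\mathcal D$, couple $U$ with a standard Gaussian vector $U'$. Use an independent Gaussian on the range of $S$, and the coupling from (F4) on its kernel. Then $U'$ is independent of $\mathcal D$, and
$$\mathbb E\|U-U'\|^2\le(2n+4I_1)+n+2I_2\le5na^2 .$$

**Step 3: the test point.** Draw fresh $s$ and $J$. By (3), we can couple $z\sim\mathcal N(\theta U_J,I)$ and $z'\sim\mathcal N(\theta U'_J,I)$ so that
$$\mathbb P(z\ne z')\le\frac\theta2\sqrt{\frac{5na^2}K}=\frac{a^2}2\sqrt{\frac{5n}{Kd}}\le0.002,$$
provided $c$ is small. The vector $z'$ is independent of $(\mathcal D,s,J)$. Hence every $[0,1]$-valued prediction $\hat y$ based on $(\mathcal D,s,z)$ satisfies
$$\mathbb E(\hat y-f_0)^2\ge\mathbb E\,\mathrm{Var}(f_0\mid s)-0.002\ge0.051 .$$
Here $\mathbb E\,\mathrm{Var}(f_0\mid s)$ tends to $\frac14\big(\frac9{16}-\frac{\log2}2\big)>0.0539$ for regression, and to $1/4$ for $\mathcal F_\psi$.

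Apply this to the learner's prediction clipped to $[0,1]$. Restricting to instances where $P\in\mathcal P$ and the target is in the class loses $o(1)$. Undoing the clipping only increases the distance to $f_0$. Replacing $f_0$ by the target changes the $L^2$ distance by $o(1)$. So for $K\ge K_0$, some admissible instance has risk at least $1/20$. $\square$

## F Proof of Proposition 1

For the upper bound, combine the reduction to sublevel sets in Appendix D with (F7) and any consistent learner for $\mathcal H$.

For the lower bound, take $B$ and $e(x)$ from (F6), and let $w\sim\mathcal N(0,I)$. The targets $\psi(\Lambda\phi(w\cdot Bx))$ lie in $\mathcal F_\psi$. As $\Lambda\to\infty$, they converge in $L^2$ to $\mathbf 1\{w\cdot e(x)>0\}$.

Let $S$ project onto the span of the vectors $Bx$ for the labeled inputs. Reveal $Sw$, which determines all labels. For a fresh input, $\mathbb E\|Se(x)\|^2\le N/d\le1/4$. So $\|Se(x)\|^2\le1/2$ with probability at least $1/2$.

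Let $w'$ be a conditionally independent copy of $w$ given $Sw$. Given the inputs, $w\cdot e(x)$ and $w'\cdot e(x)$ are standard Gaussians with correlation $\|Se(x)\|^2$. When this is at most $1/2$, their signs differ with probability at least $\arccos(1/2)/\pi=1/3$. The Bayes risk for the indicator is half the probability of disagreement, which gives at least $1/12$. Letting $\Lambda\to\infty$ completes the proof. $\square$

## G Proof of preliminary lemmas

### G.1 Proof of Lemma 1

Fix a cell $A$. The condition $x\in\mathcal C$ reads $\mu_J+\xi\in s(\mathcal C-x_0)$, which defines a convex set of pairs $(s,\xi)$. The cell is also convex, and the density of $(s,\xi)$ is log-concave.

For a unit vector $v$ with $Qv=v$, put
$$\zeta=\frac{v\cdot(\xi-\xi')}{\sqrt2},\qquad k(\zeta)=\mathbb E[yy'\mid A,\zeta].$$
Given $A$, the variable $\zeta$ is standard normal and $\mathbb Ek=p_A^2$. The function $k$ is even by symmetry and log-concave by (F3). So it is nonincreasing in $|\zeta|$. With an independent copy $\tilde\zeta$,
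$$v^\top D_Av=\mathbb E[(1-\zeta^2)k(\zeta)]=\tfrac12\,\mathbb E\big[(\tilde\zeta^2-\zeta^2)(k(\zeta)-k(\tilde\zeta))\big]. \tag{5}$$
The last integrand is nonnegative, and the middle expression is at most $1$. This proves $0\preceq D_A\preceq I$.

Now assume the further hypotheses, and let $Z=17\alpha^{-6}$. Given $\zeta\ge Z$, the variable $u\cdot Q\xi$ is Gaussian with variance at most $1$ and mean
$$(u\cdot v)\zeta/\sqrt2\ge6\alpha^{-2}\ge5\rho+2/\alpha .$$
By Chebyshev's inequality and evenness, $k(\zeta)\le\alpha^2/4\le p_A^2/4$ whenever $|\zeta|\ge Z$.

Restrict (5) to the event $\{|\zeta|\le Z,\ |\tilde\zeta|\ge Z+1\}$ and the same event with the two variables exchanged. There $|\tilde\zeta^2-\zeta^2|\ge1$, so
$$v^\top D_Av\ge\mathbb P(|\tilde\zeta|\ge Z+1)\Big(\mathbb E[k;|\zeta|\le Z]-\frac{p_A^2}4\Big)\ge\frac{\alpha^2}2\,\mathbb P(|\tilde\zeta|\ge Z+1)=:\beta.\qquad\square$$

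### G.2 Proof of Lemma 2

Let $E_i$ be the region where $i$ is the smallest maximizing index. Since $u_i\cdot u_k\le1$, moving in the direction $u_i$ never leaves $E_i$. So on a line parallel to $u_i$ that meets $E_i$, the region is a half-line in the coordinate $t=u_i\cdot\xi$, starting at some $t_0\ge-\infty$. On this half-line $F=t-c_i$.

The event $-\tau\le F\le0$ therefore meets the half-line in an interval of length at most $\tau$ inside $[t_0,b]$. On that interval, the Gaussian density $\varphi$ and tail $\bar\Phi$ satisfy
$$\varphi(t)\le(1+\max\{t,0\})\,\bar\Phi(t)\le(1+b)\,\bar\Phi(t_0).$$
Integrating over the lines gives $\mathbb P(E_i,\,-\tau\le F\le0)\le\tau(1+b)\,\mathbb P(E_i)$. Now sum over $i$. $\square$

### G.3 Proof of Lemma 3

Write $\mathcal C=\{x:u_i\cdot(x-x_0)\le b_i\text{ for all }i\}$ with $\|u_i\|=1$. Then $y=1$ exactly when $u_i\cdot z\le b_is$ for all $i$. We must bound
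$$\mathbb E\,p_A(1-p_A)=\mathbb P(y=1,\ y'=0).$$
Call a facet *far* if $b_i>\rho$, and *near* otherwise. Call a near facet *aligned* if $\|Qu_i\|\le\alpha^4$. Any step below that concerns an empty group of facets is omitted.

**Step 0: nearly empty sets.** If some $b_i<-\rho$, then (2) gives
$$\mathbb P(y=1)\le\mathbb E(u_i\cdot z)^2/\rho^2\le2/\rho^2\le\alpha,$$
and we are done.

Next let $H(\xi)=\max_{i\text{ near}}u_i\cdot\xi$, attained at $i(\xi)$, and let $\omega=\mathbb EH$. If $\omega>3\rho$, then $y=1$ forces $H(\xi)+u_{i(\xi)}\cdot\mu_J\le2\rho$, and hence
$$(\omega-H(\xi))-u_{i(\xi)}\cdot\mu_J>\rho .$$
The left side has $L^2$ norm at most $2$, by (F1), (2) and the independence of $J$ and $\xi$. So $\mathbb P(y=1)\le4/\rho^2\le\alpha$, and again we are done.

We may thus assume that $|b_i|\le\rho$ for all near facets and that $\omega\le3\rho$. Jensen's inequality gives $\mathbb EH(Q\xi)\le\omega$. By (F1),
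$$\mathbb P(H(\xi)\ge4\rho)\le\alpha,\qquad\mathbb P(H(Q\xi)\ge4\rho)\le\alpha. \tag{6}$$
We now bound the probability that $y=1$ while the primed sample violates a facet of each type.

**Step 1: far facets.** The function $G(z)=\max_{i\text{ far}}u_i\cdot z/b_i$ is $1/\rho$-Lipschitz. The event in question implies $G(z)\le s$ and $G(z')>s'$.

Let $\bar G=\mathbb E[G(z)\mid J]$. By (F1), both $G(z)$ and $G(z')$ are within $\alpha$ of $\bar G$, except with probability $2\alpha^2$. When they are, the event forces
$$s\in[\bar G-\alpha,\ \bar G+\alpha+h].$$
Since $s$ is uniform and independent of $J$, this step contributes at most $2\alpha^2+3\alpha\le4\alpha$.

**Step 2: aligned facets.** Let $F=\max_{i\text{ aligned}}(u_i\cdot z-b_is)$, and define $F'$ from the primed sample in the same way. The event implies $F\le0<F'$.

Replacing $(s,\Pi\xi)$ by $(s',\Pi\xi')$ changes $F$ by at most $\rho h+h\sqrt r\le2\alpha^4$. As a function of $Q\xi$, $F$ is $\alpha^4$-Lipschitz. By (F1), replacing $Q\xi$ by $Q\xi'$ changes it by at most $\sqrt2\alpha^4$ in $L^2$. Hence $\mathbb E|F-F'|\le4\alpha^4$, and
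$$\mathbb P(|F-F'|>\alpha^3)\le4\alpha .$$

It remains to bound $\mathbb P(-\alpha^3\le F\le0)$. Given $(s,J)$, write $F=\max_i(u_i\cdot\xi-c_i)$. If $F\ge-\alpha^3$ and $H(\xi)<4\rho$, the maximizing index has $c_i\le4\rho+1$. Applying (6), and Lemma 2 to those indices, gives the bound $\alpha+\alpha^3(4\rho+2)\le6\alpha$. This step contributes at most $10\alpha$.

**Step 3: the remaining near facets.** By (F2), the near normals have an $(\alpha^4/2)$-net of size at most $L=\exp(C\alpha^{-12})$. This one net serves all components and all cells.

For an unaligned near facet $i$, choose a net point $u$ within $\alpha^4/2$ of $u_i$, and put $v(i)=Qu/\|Qu\|$. Since $\|Qu-Qu_i\|<\|Qu_i\|/2$, the angle between $Qu$ and $Qu_i$ is at most $30^\circ$. Therefore
$$u_i\cdot v(i)\ge\alpha^4/2 .$$
There are at most $L$ distinct vectors $v(i)$.

Set $\delta=\alpha\beta/L$. Call a cell *quiet* if $v(i)^\top D_Av(i)<\beta$ for all these vectors. Because $D_A\succeq0$, Markov's inequality and a union bound give
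$$\mathbb P(A\text{ is not quiet})\le L\|D\|/\beta\le\alpha .$$
Also $\mathbb P(y=1,\ p_A<\alpha)\le\alpha$.

Consider a quiet cell with $p_A\ge\alpha$ and an unaligned near facet $i$. Its constraint is
$$u_i\cdot Q\xi\le\sigma_i,\qquad \sigma_i=b_is-u_i\cdot\mu_J-u_i\cdot\Pi\xi .$$
The slack $\sigma_i$ varies by at most $2\alpha^4\le\rho$ over the cell. If it were at most $4\rho$ somewhere in the cell, it would be at most $5\rho$ throughout. Lemma 1 would then give $v(i)^\top D_Av(i)\ge\beta$, contradicting quietness.

So $\sigma_i>4\rho$ throughout the cell, and a violation by the primed sample forces $H(Q\xi')>4\rho$. By (6), this has probability at most $\alpha$. This step contributes at most $3\alpha$.

The three steps total $17\alpha$. $\square$

### G.4 Proof of Lemma 4

Put $t=v\cdot\xi$, which is standard normal and independent of $A$. Expanding the square gives
$$v^\top D_Av=p_A\,\mathbb E[y(1-t^2)\mid A]+\mathbb E[yt\mid A]^2\le\big|\mathbb E[y(1-t^2)\mid A]\big|+\big|\mathbb E[yt\mid A]\big| .$$
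For $q\in\{1-t^2,\ t\}$, let $\bar q=\mathbb E[q\mid\lfloor t/h\rfloor]$. Since $\bar q$ has mean zero and is independent of $A$,
$$\mathbb E[yq\mid A]=\mathbb E[y(q-\bar q)\mid A]+\mathbb E[(p_{A^+}-p_A)\bar q\mid A].$$
By Cauchy–Schwarz,
$$\mathbb E\big|\mathbb E[yq\mid A]\big|\le\|q-\bar q\|_2+\|q\|_2\,\Delta.$$
For $q=t$ this is at most $h+\Delta$. For $q=1-t^2$ we have $|q-\bar q|\le h(2|t|+h)$, so it is at most $3h+\sqrt2\Delta$. Adding the two bounds proves the lemma. $\square$

### G.5 Proof of Lemma 5

The coordinates defining a cell are independent. For $s$ and for each Gaussian coordinate, the square roots of the bin probabilities sum to at most $C/\sqrt h$. Hence
$$\sum_A\sqrt{\pi_A}\le\Gamma\sqrt K.$$

Condition on the cells of the $n$ samples, and let $n_A$ be the number in $A$. The conditional mean of $\hat D$ is
$$\bar D=\sum_A\frac{2\lfloor n_A/2\rfloor}nD_A.$$
We have $\mathbb E|n_A/n-\pi_A|\le\sqrt{\pi_A/n}$ and $\mathbb P(n_A\text{ is odd})\le\min\{1,n\pi_A\}\le\sqrt{n\pi_A}$. Since $\|D_A\|\le1$, it follows that
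$$\mathbb E\|\bar D-D\|\le2\Gamma\sqrt{K/n}.$$

Given the cells, the pairs are independent. For a fixed unit vector in the range of $Q$, each pair's quadratic form is bounded in absolute value by $1+\zeta^2$, with $\zeta$ standard normal. Bernstein's inequality for sub-exponential variables, with a union bound over a $1/4$-net of the sphere of size at most $9^d$, gives
$$\mathbb E\|\hat D-\bar D\|\le C\sqrt{d/n}\qquad\text{for }n\ge d.$$
This proves the first bound.

Finally, for each cell,
$$\mathbb E\big[|\hat p_A-p_A|\ \big|\ n_A\big]\le\sqrt{\frac2{n_A+1}},\qquad \mathbb E\frac1{n_A+1}\le\frac1{n\pi_A}.$$
Since $|\hat p_A-p_A|\le1$, Jensen's inequality gives
$$\mathbb E(\hat p_A-p_A)^2\le\sum_A\pi_A\sqrt{\frac2{n\pi_A}}\le2\Gamma\sqrt{K/n}.\qquad\square$$
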